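# A SHORT PROOF OF ANTIPIN'S CONVERGENCE THEOREM FOR THE SECOND-ORDER GRADIENT PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We are concerned with the problem

$$x^*\in X^*=\operatorname{Arg\,min}\{f(x):x\in Q\},\tag{1.1}$$

where $f$ is a convex, continuously differentiable function on $\mathbb R^n$, the set $Q\subseteq\mathbb R^n$ is closed and convex, and $X^*\ne\varnothing$.

Antipin [1] solves this problem by differential equations of first and second order that contain the projection onto $Q$. His main result [1, Theorem 4] concerns the second-order equation with mass $\mu>0$, friction $\beta>0$, and step length $\alpha>0$. It states that a trajectory converges to a solution if $f\in C^2$, $|\nabla^2f|\le N$ on a closed convex set containing the trajectory, and $\mu<\beta^2/(1+\alpha N)$.

We give a short proof of this result (Theorem 2), with the Hessian bound required only on the trajectory itself. The proof uses Antipin's energy, but replaces all of the analysis that follows the energy estimate by one inequality, (3.4). It depends only on formulas (2.2)–(2.5) and can be read without Theorems 1 and 3. Those two theorems assume a globally Lipschitz gradient. The first treats the first-order equation, and the other gives a second, different proof for the second-order equation.

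## 2. THE BASIC INEQUALITY AND THE FIRST-ORDER METHOD

Fix $\alpha>0$ and let $\pi_Q$ be the projection onto $Q$. A projected gradient step moves the point $x$ by the vector

$$r(x)=\pi_Q(x-\alpha\nabla f(x))-x .$$

The field $r$ is continuous, and the first-order method follows it:

$$\dot x=r(x),\qquad x(0)=x^0.\tag{2.1}$$

After [1], this equation was studied in Hilbert spaces by Bolte [2] and May [3]. Abbas and Attouch [4] replaced the projection by a proximal mapping.

We begin with the facts common to both methods. A point $p\in Q$ equals $\pi_Q(b)$ if and only if $\langle p-b,p-w\rangle\le0$ for all $w\in Q$. Hence

$$\langle r(x)+\alpha\nabla f(x),\ r(x)+x-w\rangle\le0\qquad(x\in\mathbb R^n,\ w\in Q).\tag{2.2}$$

The same characterization and the convexity of $f$ give

$$z\in X^*\iff z\in Q\ \text{ and }\ \langle\nabla f(z),w-z\rangle\ge0\ \text{ for all }w\in Q\iff r(z)=0.\tag{2.3}$$

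For $z\in X^*$ we put, as in [1],

$$\varphi_z(x)=\tfrac12|x-z|^2+\alpha\bigl(f(x)-f(z)-\langle\nabla f(z),x-z\rangle\bigr)\ \ge\ \tfrac12|x-z|^2.\tag{2.4}$$

Then $\varphi_z(z)=0$ and $\nabla\varphi_z(x)=x-z+g$, where $g=\alpha(\nabla f(x)-\nabla f(z))$. Inequality (2.2) with $w=z$ and inequality (2.3) with $w=x+r(x)$ together yield $\langle r(x)+g,\ r(x)+x-z\rangle\le0$. Expanding this product and using the monotonicity of $\nabla f$, we get the basic inequality

$$\langle\nabla\varphi_z(x),r(x)\rangle+|r(x)|^2\le-\langle g,x-z\rangle\le0\qquad(x\in\mathbb R^n,\ z\in X^*).\tag{2.5}$$

The next statement contains [1, Theorem 2]. The first paragraph of its proof is the classical Fejér argument, which is our model for Section 3.

**Theorem 1.** *Suppose that*

(i) *$Q$ is closed and convex, and $X^*\neq\varnothing$;*

(ii) *$f$ is convex, and $\nabla f$ is Lipschitz on $\mathbb R^n$ with constant $L$.*

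*Then, for any $\alpha>0$ and $x^0\in\mathbb R^n$, the solution of (2.1) has the following properties:*

(a) *$x(t)$ tends to a point $x^*\in X^*$, and $f(x(t))-f(x^*)\le C/t$ for some $C$ and all $t>0$;*

(b) *if $\alpha L\le4$, then $|x(t)-z|$ is nonincreasing for every $z\in X^*$.*

**Proof.** By (2.5), $\frac d{dt}\varphi_z(x)\le-|\dot x|^2$ for every $z\in X^*$. So $x(t)$ is bounded and $|\dot x|^2$ is integrable. Choose $t_k\to\infty$ such that $\dot x(t_k)\to0$ and $x(t_k)$ has a limit $x^*$. Then $r(x^*)=0$, so we may take $z=x^*$. The nonincreasing function $\varphi_{x^*}(x(t))$ tends to zero along $t_k$, and therefore $x(t)\to x^*$.

For the rate we use the customary device of weighting $F(t)=\alpha(f(x(t))-f(x^*))$ by time. Although $x(t)$ may lie outside $Q$, the point

$$q(t)=x(t)-e^{-t}(x^0-x^*)=e^{-t}x^*+\int_0^te^{s-t}\bigl(x(s)+\dot x(s)\bigr)\,ds$$

is an average of points of $Q$ and so belongs to $Q$. Since $\dot x+\alpha\nabla f(x)$ is bounded, (2.2) with $w=q(t)$ gives $\dot F\le C_1e^{-t}$. With $w=x^*$ it gives $\langle\dot x,x-x^*\rangle+\dot F+F\le0$, by convexity. Consequently,

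$$\frac d{dt}\Bigl(\tfrac12|x-x^*|^2+(1+t)F\Bigr)\le t\dot F\le C_1te^{-t}.$$

Thus $(1+t)F$ is bounded above, which proves (a).

A convex function with $L$-Lipschitz gradient on $\mathbb R^n$ satisfies $|\nabla f(x)-\nabla f(z)|^2\le L\langle\nabla f(x)-\nabla f(z),x-z\rangle$ [5, Theorem 2.1.5]. If $\alpha L\le4$, this and (2.5) give

$$\langle\dot x,x-z\rangle\le-|\dot x|^2-\langle g,\dot x\rangle-\tfrac14|g|^2=-|\dot x+g/2|^2\le0,$$

which proves (b). ∎

## 3. THE SECOND-ORDER METHOD

Now let the field $r$ act as a force on a particle with mass $\mu>0$ and friction $\beta>0$:

$$\mu\ddot x+\beta\dot x=r(x),\qquad x(0)=x^0,\quad\dot x(0)=\dot x^0.\tag{3.1}$$

The initial data are arbitrary vectors of $\mathbb R^n$.

Attouch and Alvarez [6] and Attouch and Maingé [7] treated (3.1) through nonexpansive and cocoercive operators, an approach that restricts $\alpha$. Boţ and Csetnek [8] also covered large $\alpha$, for a globally Lipschitz gradient and sufficient friction; see also the survey [9]. The proofs in [7, 8] bound the velocity, show that it tends to zero, and then compare limit points, as in Opial's lemma. They give weak convergence in Hilbert spaces, which we do not consider. For Nesterov's equation in $\mathbb R^n$, Jang and Ryu [10] compare two limit points by subtracting the corresponding energies.

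The work closest to ours is [1]. The energy (3.2) and the estimate (3.3), which we derive afresh, come from that paper. So does the integrating factor, which is used there once, from the initial time, to bound the trajectory. Our observation is that if one starts from an arbitrary time and keeps the exact constant, this step proves the rest of the theorem as well.

**Theorem 2.** *Let $x(t)$, $t\ge0$, be a solution of (3.1), and suppose that*

(i) *$Q$ is closed and convex, and $X^*\ne\varnothing$;*

(ii) *$f$ is convex and of class $C^2$, and $|\nabla^2f(x(t))|\le N$ for all $t\ge0$;*

(iii) *$\alpha,\beta,\mu>0$ and $\mu(1+\alpha N)<\beta^2$.*

*Then $x(t)$ tends to a point of $X^*$ as $t\to\infty$.*

**Proof.** For $z\in X^*$ put $h(t)=\varphi_z(x(t))$ and

$$E_z=\mu\dot h+\beta h+\mu\beta|\dot x|^2=\beta\varphi_z(x)+\mu\langle\nabla\varphi_z(x)+\beta\dot x,\ \dot x\rangle.\tag{3.2}$$

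By the chain rule, (3.1), (2.5), and (ii),

$$\mu\ddot h+\beta\dot h=\langle\nabla\varphi_z(x),r(x)\rangle+\mu\langle\nabla^2\varphi_z(x)\dot x,\dot x\rangle\le-|\mu\ddot x+\beta\dot x|^2+\mu(1+\alpha N)|\dot x|^2 .$$

Adding $2\mu\beta\langle\dot x,\ddot x\rangle$ to both sides, we find

$$\dot E_z\le-\mu^2|\ddot x|^2-\delta|\dot x|^2,\qquad\delta=\beta^2-\mu(1+\alpha N)>0.\tag{3.3}$$

Hence $\mu\dot h(t)+\beta h(t)\le E_z(t)\le E_z(s)$ whenever $t\ge s$. It follows that $e^{\beta t/\mu}\bigl(\beta h(t)-E_z(s)\bigr)$ is nonincreasing for $t\ge s$, and so $\limsup\beta h(t)\le E_z(s)$. By (2.4),

$$\frac\beta2\limsup_{t\to\infty}|x(t)-z|^2\le E_z(s)\qquad\text{for all }z\in X^*,\ s\ge0.\tag{3.4}$$

Inequality (3.4) shows both that $x(t)$ is bounded and that $E_z\ge0$. By (3.3), the latter makes $|\dot x|^2+|\ddot x|^2$ integrable. We can therefore choose $t_k\to\infty$ such that $\dot x(t_k)\to0$, $\ddot x(t_k)\to0$, and $x(t_k)$ has a limit $x^*$. Then $r(x^*)=0$ by (3.1), so $x^*\in X^*$, and $E_{x^*}(t_k)\to0$ by (3.2). Taking $z=x^*$ and $s=t_k$ in (3.4) and letting $k\to\infty$, we conclude that $x(t)\to x^*$. ∎

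Three steps of the proof in [1] have disappeared: the bound on the velocity, the lower bound on $\dot h$, and the comparison of two limit points. Nor do we need to show that $\dot x(t)\to0$ along the whole trajectory, or that every limit point is a solution. In particular, we avoid the final assertion of that proof, that distinct limit points have distinct energies, which does not follow from strong convexity alone.

The existence of the solution for all $t\ge0$ need not be assumed. Since $r$ is locally Lipschitz, there is a unique maximal solution on some interval $[0,T)$. If the bound in (ii) holds on this interval, the integrating factor gives $\beta h\le\max\{\beta h(0),E_z(0)\}$ there. Then $x$ and $r(x)$ are bounded, so is $\dot x$ by (3.1), and hence $T=\infty$.

The theorem also holds in the boundary case $\mu(1+\alpha N)=\beta^2$, which [1] excludes. The proof still shows that $|x|\le R$ for some $R$ and that $|\ddot x|^2$ is integrable. Taylor's formula on $[t,t+a]$ gives

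$$|\dot x(t)|\le\frac{2R}a+\Bigl(a\int_t^\infty|\ddot x|^2\,ds\Bigr)^{1/2}$$

for every $a>0$. Thus $\dot x(t)\to0$, and the times $t_k$ can be chosen as before.

If the gradient is Lipschitz on the whole space, the Hessian and the integrating factor can be dispensed with too. It is enough to add the kinetic energy to the value of $\varphi_z$ at the point

$$y=x+(\mu/\beta)\dot x,$$

where the particle would come to rest under friction alone. The discrete counterpart of this point is familiar from the unconstrained heavy ball method [11], and so is the idea of evaluating the goal function there [12]. The convergence in part (a) below is known [8]; the point of interest is its proof.

**Theorem 3.** *Suppose that conditions (i) and (ii) of Theorem 1 hold, that $\alpha,\beta,\mu>0$, and that $\mu M<\beta^2$, where $M=1+\alpha L$. Then every solution of (3.1) has the following properties:*

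(a) *$x(t)$ tends to a point $x^*\in X^*$, and $\dot x(t)\to0$;*

(b) *if $f$ is strongly convex with constant $\ell>0$, then $|x(t)-x^*|^2\le Ce^{-\rho t}$ for some $C$, where*

$$\rho=\min\Bigl\{\frac{\alpha\ell}{\beta M},\ \frac{\beta^2-\mu M}{3\beta\mu}\Bigr\}.$$

**Proof.** For $z\in X^*$ put

$$V_z=\varphi_z(y)+\tfrac\mu2|\dot x|^2 .$$

Since $\mu<\beta^2$, we have $|x-z|^2\le2|y-z|^2+2\mu|\dot x|^2\le4V_z$. Moreover, $\beta\dot y=r(x)$, $\mu\ddot x=\beta(\dot y-\dot x)$, and $|\nabla\varphi_z(y)-\nabla\varphi_z(x)|\le(\mu M/\beta)|\dot x|$. Hence, by (2.5),

$$\begin{aligned}\dot V_z&=\langle\nabla\varphi_z(y),\dot y\rangle+\beta\langle\dot x,\dot y-\dot x\rangle\\
&\le-\beta|\dot y|^2-\beta|\dot x|^2+\Bigl(\beta+\frac{\mu M}\beta\Bigr)|\dot x|\,|\dot y|-\frac1\beta\langle g,x-z\rangle\\
&\le-\frac{\beta^2-\mu M}{2\beta}\bigl(|\dot x|^2+|\dot y|^2\bigr)-\frac1\beta\langle g,x-z\rangle .\end{aligned}\tag{3.5}$$

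So $V_z$ is nonincreasing, $x(t)$ is bounded, and $|\dot x|^2+|\dot y|^2$ is integrable. Choose $t_k\to\infty$ along which $\dot x\to0$, $\dot y\to0$, and $x$ has a limit $x^*$. Then $r(x^*)=0$ and $V_{x^*}(t_k)\to0$. By monotonicity $V_{x^*}(t)\to0$, which proves (a).

In case (b), take $z=x^*$. Then $\langle g,x-z\rangle\ge\alpha\ell|x-z|^2$, while

$$V_z\le\tfrac M2|y-z|^2+\tfrac\mu2|\dot x|^2\le M|x-z|^2+\tfrac{3\mu}2|\dot x|^2$$

because $\mu M<\beta^2$. Now (3.5) gives $\dot V_z\le-\rho V_z$, and (b) follows with $C=4V_z(0)$. ∎

Part (b) is a companion to [1, Theorem 5], with different conditions on the parameters and a different exponent. Theorem 3 does not replace Theorem 2, since $y(t)$ may leave the set on which [1] assumes the Hessian to be bounded. Under that local assumption it is inequality (3.4) that makes the second-order method as easy to handle as the first-order one.

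## LITERATURE CITED

1. A.S. Antipin, Minimization of Convex Functions on Convex Sets by Means of Differential Equations, *Differential Equations*, **30**, No. 9, 1365–1375 (1994).
2. J. Bolte, *J. Optim. Theory Appl.*, **119**, No. 2, 235–259 (2003).
3. R. May, On the Convergence of the Continuous Gradient Projection Method, arXiv:1808.07705 (2018).
4. B. Abbas and H. Attouch, *Optimization*, **64**, No. 10, 2223–2252 (2015); arXiv:1403.6312.
5. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Boston (2004).
6. H. Attouch and F. Alvarez, The Heavy Ball with Friction Dynamical System for Convex Constrained Minimization Problems. In: *Lecture Notes in Econom. and Math. Systems*, **481**, Berlin, 25–35 (2000).
7. H. Attouch and P.-E. Maingé, *ESAIM Control Optim. Calc. Var.*, **17**, No. 3, 836–857 (2011); arXiv:0905.0092.
8. R.I. Boţ and E.R. Csetnek, *SIAM J. Control Optim.*, **54**, No. 3, 1423–1443 (2016); arXiv:1503.04652.
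9. E.R. Csetnek, Continuous Dynamics Related to Monotone Inclusions and Non-Smooth Optimization Problems, arXiv:2007.00460 (2020).
10. U. Jang and E.K. Ryu, Point Convergence of Nesterov's Accelerated Gradient Method: An AI-Assisted Proof, arXiv:2510.23513 (2025).
11. E. Ghadimi, H.R. Feyzmahdavian, and M. Johansson, Global Convergence of the Heavy-Ball Method for Convex Optimization, arXiv:1412.7457 (2014).
12. Y. Liu, Y. Gao, and W. Yin, An Improved Analysis of Stochastic Gradient Descent with Momentum. In: *Advances in Neural Information Processing Systems*, **33** (2020).
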